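\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{Converse Lyapunov theorems for partially observed\\ switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many consecutive outputs a Lyapunov function needs in order to certify the joint spectral radius (JSR) of a switched linear system whose state and switching signal are both hidden. We consider noise-free systems with $n$ states, $p$ outputs and $M\ge2$ modes, each with its own output matrix, and functions of a window of $k$ outputs. There are two sharp thresholds. If $kp>n$, then for almost every system, sums of squares in the window certify every rate above the JSR, although the window need not determine the state or the mode. If $kp\ge2n$, then for all systems outside a proper algebraic set, sums of squares of degree $2d$, with $d\ge M^k-1$, approximate the JSR within the factor $M^{1/(2d)}$ known for state measurements. Below the first threshold all continuous homogeneous functions, and below the second all homogeneous polynomials of a given degree, are arbitrarily conservative on open sets of systems. For $p\le n$ the same is true of norms, hence of quadratic functions, for any fixed window and horizon.
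\end{abstract}

\section{Introduction}
A Lyapunov method is usually backed by a converse theorem, which says that the functions being searched contain a certificate whenever the system is stable. For switched linear systems (SLSs) under arbitrary switching, the worst-case growth rate is the joint spectral radius (JSR), and the converse theory for functions of the state is classical. Norms certify every rate above the JSR \cite{RS}. Quadratic functions lose at most a factor $\sqrt n$ in dimension $n$ \cite{AS}, and sums of squares (SOS) of degree $2d$ lose at most $M^{1/(2d)}$ with $M$ modes \cite{PJ}. See \cite{MCS} for a general study of such classes. These results justify the templates used in data-driven stability analysis from state measurements \cite{KBJT,RWJ,VBJ}.

The closest work to ours is that of Wang, Jungers, Petreczky, Chen and Yu \cite{W}, who observe neither the state nor the switching signal. They fit a quadratic function of $k$ consecutive outputs to sampled trajectories of length $T$, and derive probabilistic upper bounds on the JSR. Their sample complexity is measured against the best rate that such a function can certify. This leaves open how far that rate is from the JSR. In their experiments the gap shrinks as $T$ grows, but their sample bounds contain the factor $M^T$. We therefore ask whether a richer function of the outputs can close the gap with $k$ and $T$ fixed, and how small $k$ can be.

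The difficulty is that one window of outputs may be produced by different switching sequences from very different states. A function of the window must take a single value for all these explanations. The issue does not arise for path-dependent Lyapunov functions \cite{LD}, or in the stability theory of input-output maps \cite{PORD}, where the switching signal is an argument. Rank conditions that separate two switching sequences are studied in \cite{VCS,BE}. However, with $p$ outputs and $kp<2n$, no two observable sequences of length $k$ can be separated for all nonzero states.

The thresholds that we find resemble those of delay embedding theory. There, about twice the dimension is needed to recover every state \cite{T}, and a version for a given forcing sequence is proved in \cite{SBDH}. A little more than the dimension suffices to recover almost every state \cite{BGS}. The last result does not answer our question, because a continuous Lyapunov inequality that holds almost everywhere also holds at the ambiguous windows. These windows cannot be discarded, and we have to control how often they can recur.

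We make three contributions, summarized in Table~\ref{tab}. First, we prove that SOS functions of the window are asymptotically exact for almost every system as soon as $kp>n$ (Theorem~\ref{th:exact}). For a single output, the JSR can thus be learned from trajectories of length $n+2$, whatever the required accuracy. Second, for $kp\ge2n$ and generic systems, we recover the factor $M^{1/(2d)}$ of \cite{PJ} from outputs alone, for all $d\ge M^k-1$ (Theorem~\ref{th:uniform}). Third, we show that both thresholds are sharp, and that for $p\le n$ the converse theorems for norms and quadratic functions have no counterpart at any fixed window and horizon (Theorem~\ref{th:sharp}). To our knowledge, these are the first converse theorems for this framework with a fixed window and horizon.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Template & $kp\le n$ & $n<kp<2n$ & $kp\ge 2n$\\ \hline
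SOS, all degrees & unbounded & $1$ (almost every system) & $1$ (generic)\\ \hline
SOS, fixed $d\ge M^k-1$ & unbounded & unbounded & $\le M^{1/(2d)}$ (generic)\\ \hline
Norms, when $p\le n$ & unbounded & unbounded & unbounded\\ \hline
\end{tabular}
\caption{Ratio of the best certified rate to the JSR, for fixed $k<T$ and $M\ge2$. ``Unbounded'' means that every constant is exceeded on some nonempty open set of systems.}
\label{tab}
\end{table}

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} analyzes ambiguous windows and states the main results. Section~\ref{sec:tech} treats sampled data and a common output matrix, and Section~\ref{sec:ex} gives two examples. The longer proofs are in the appendix.

\textbf{Notation}. Let $\M=\{1,\dots,M\}$. A word $w=(w_0,\dots,w_{m-1})\in\M^m$ has length $|w|=m$ and segments $w_{a:b}=(w_a,\dots,w_b)$. The word $i^m$ repeats the letter $i$. We write $A_w=A_{w_{m-1}}\cdots A_{w_0}$, with $A_w=I$ for the empty word. The norm $\|\cdot\|$ is Euclidean. A form is a homogeneous polynomial. The vector $Y^{[d]}$ lists the monomials of degree $d$ in $Y$, scaled so that $\|Y^{[d]}\|=\|Y\|^d$.

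\section{Problem statement and preliminaries}\label{sec:problem}

\noindent\textbf{Switched linear systems}
Fix $n,p\ge1$ and $M\ge2$, and consider
\begin{equation}\label{eq:sls}
x_{t+1}=A_{\sigma_t}x_t,\qquad y_t=C_{\sigma_t}x_t,\qquad x_t\in\R^n,\quad y_t\in\R^p,\quad \sigma_t\in\M .
\end{equation}
We identify $\Sigma=\{(A_i,C_i):i\in\M\}$ with a point of $\R^{M(n^2+pn)}$. A property holds for \emph{generic} $\Sigma$ if it holds outside a proper algebraic subset. It holds for \emph{almost every} $\Sigma$ if it holds outside a countable union of such subsets, which has Lebesgue measure zero. The JSR is
\[
\rho(\Sigma)=\lim_{m\to\infty}\max_{w\in\M^m}\|A_w\|^{1/m},
\]
and $\rho(\Sigma)<1$ is equivalent to asymptotic stability under arbitrary switching.

\medskip\noindent\textbf{Windows}
The \emph{window} at time $t$ is the column $Y_t=(y_t,\dots,y_{t+k-1})\in\R^{kp}$. For a word $u$, let $O(u)$ be the observability matrix, with block rows $C_{u_j}A_{u_{0:j-1}}$ for $0\le j<|u|$. The set of all windows is
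\[
X=\bigcup_{u\in\M^k}E_u,\qquad E_u=\operatorname{Im}O(u).
\]
When $kp\ge n$, we call $\Sigma$ \emph{regular} if every $A_i$ is invertible and $O(w)$ is injective whenever $n/p\le|w|\le k$. Regular systems are pathwise observable with index at most $k$, as assumed in \cite{W}.

\medskip\noindent\textbf{Output-based Lyapunov functions}
A \emph{candidate} is a continuous function $V:\R^{kp}\to\R$ with $V(Y)>0$ for $Y\ne0$ and $V(\lambda Y)=|\lambda|V(Y)$.

\begin{definition}
A candidate $V$ has rate $\gamma$ at horizon $T>k$ if every trajectory of \eqref{eq:sls} satisfies
\begin{equation}\label{eq:rate}
V(Y_{T-k})\le\gamma^{T-k}V(Y_0).
\end{equation}
For a class $\mathcal F$ of candidates, $\gamma_{k,T}(\Sigma,\mathcal F)\in[0,\infty]$ is the infimum of the rates of its members.
\end{definition}

We use four classes. The class $\mathcal C$ contains all candidates, and $\mathcal N$ contains the norms. The class $\mathcal P_d$ contains the functions $Q^{1/(2d)}$, where $Q$ is a positive definite form of degree $2d$. Its subclass $\mathcal S_d$ is given by the SOS forms
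\[
Q_P(Y)=(Y^{[d]})^\top P\,Y^{[d]},\qquad P\succ0 .
\]
The template of \cite{W} is $\mathcal S_1\subset\mathcal N$. A candidate with rate $\gamma$ at horizon $k+1$ has rate $\gamma$ at every horizon. The argument of \cite[Theorem 1]{W} shows that all these classes are sound.

\begin{lemma}\label{lem:sound}
If $O(v)$ is injective for some $v\in\M^k$, then $\rho(\Sigma)\le\gamma_{k,T}(\Sigma,\mathcal C)$.
\end{lemma}
Proof: Let $V$ have rate $\gamma$, and let $|w|$ be a multiple of $T-k$. Iterating \eqref{eq:rate} along the word $wv$ gives $V(O(v)A_wx_0)\le\gamma^{|w|}V(Y_0)$. Hence $\|A_w\|\le K\gamma^{|w|}$ with $K$ independent of $w$. $\Box$

\medskip\noindent\textbf{Formal problem formulation}
For each class above, find the window lengths $k$ for which $\gamma_{k,T}(\Sigma,\mathcal F)$ equals $\rho(\Sigma)$, or is within a factor of it that does not depend on $\Sigma$, for almost every $\Sigma$.

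\section{Certifying the JSR from a window of outputs}\label{sec:main}
We first study how output sequences with different explanations can be glued together. We then describe a passage from discontinuous Lyapunov functions to polynomials, and state the main results.

\subsection{Ambiguous windows}
A \emph{transition} is a pair of consecutive windows of some trajectory:
\begin{equation}\label{eq:trans}
Y=O(w_{0:k-1})x,\qquad Y'=O(w_{1:k})A_{w_0}x,\qquad w\in\M^{k+1},\ x\in\R^n .
\end{equation}
For a regular system, $Y=0$ if and only if $Y'=0$.

\begin{definition}
A chain is a sequence $Y_0,\dots,Y_m$ in $X\setminus\{0\}$ in which each pair $(Y_t,Y_{t+1})$ is a transition. A nonzero window is ambiguous if it lies in $E_u\cap E_v$ for two distinct words $u,v\in\M^k$.
\end{definition}

Chains correspond to the $k$-complete approximation of the output behavior \cite{MR}. A chain need not come from a trajectory. At an ambiguous window it can pass from one explanation to another, and this may multiply the state by a large factor. A candidate with rate $\gamma$ at horizon $k+1$ must nevertheless have that rate along every chain. To count such passages, we record their combinatorics.

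\begin{definition}
A pattern is a finite list of pieces $(I_a,w^a)$, where $I_a$ is a finite interval of integers, $w^a:I_a\to\M$, and $p|I_a\cap I_{a+1}|\ge n$ for consecutive pieces. A realization assigns to each piece a trajectory on $I_a$ with switching $w^a$, so that the outputs of any two pieces agree on their overlap. An integer $\tau$ is a conflict if two pieces both contain all the times $\lfloor\tau/p\rfloor,\dots,\lfloor(\tau+n)/p\rfloor$ and have different modes at one of them.
\end{definition}

In other words, a conflict is a run of $n+1$ scalar measurements with two different explanations.

\begin{lemma}\label{lem:pattern}
(i) If $kp\ge n$, a generic system is regular.
(ii) Fix a pattern with at least $n$ conflicts. For generic $\Sigma$, its only realization is zero.
\end{lemma}

The proof is in Appendix~\ref{app:pattern}. Counting equations would not prove (ii), because the same $M$ pairs of matrices appear in every piece of an arbitrarily long pattern. We construct one family of systems that works for all patterns.

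\begin{proposition}\label{prop:chain}
Let $kp>n$. Almost every system is regular and has the following property: in any chain, at most $J=k(n-1)$ indices carry an ambiguous window.
\end{proposition}
Proof: There are countably many patterns, so for almost every system both parts of Lemma~\ref{lem:pattern} hold, the second for all patterns at once. Take a chain. Its members are the windows of one sequence $y_0,\dots,y_{m+k-1}$. For each transition $(Y_t,Y_{t+1})$, take a piece on $[t,t+k]$ that explains it. For each ambiguous $Y_t$, take two pieces on $[t,t+k-1]$ that explain it with distinct words. List the pieces by increasing $t$, those for $Y_t$ before the one for $(Y_t,Y_{t+1})$. Consecutive pieces share $k$ times. We obtain a pattern with a nonzero realization, so there are at most $n-1$ conflicts.

Since $kp\ge n+1$, the intervals $[\tau,\tau+n]$ contained in $[pt,p(t+k)-1]$ cover it. Each ambiguous $Y_t$ therefore gives a conflict $\tau$ with $t\le\lfloor\tau/p\rfloor<t+k$. A given $\tau$ arises from at most $k$ values of $t$. $\Box$

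\begin{remark}
For $n<kp<2n$ the ambiguity is real. For a regular system, $E_{1^k}\cap E_{2^k}\neq\{0\}$ by dimension. Generically, the two explanations of a nonzero window in this intersection also have different states at every time $0\le t<k$. Indeed, the equations $O(1^k)x=O(2^k)x'$ and $A_1^tx=A_2^tx'$ have only the zero solution when $C_2=0$, $O(1^k)$ is injective and $A_2$ is invertible. Hence the same holds generically.
\end{remark}

With $2n$ scalar measurements, the state at the middle time $\mu=\lfloor k/2\rfloor$ can be recovered.

\begin{proposition}\label{prop:decode}
Let $kp\ge2n$. A generic system is regular and admits a map $\pi:X\to\R^n$ such that
\[
\pi(O(u)x)=A_{u_{0:\mu-1}}x\qquad\text{for all }u\in\M^k,\ x\in\R^n .
\]
Moreover, whenever $S\subset\M^k$ and $\bigcap_{u\in S}E_u\ne\{0\}$, the map $\pi$ agrees on $\bigcup_{u\in S}E_u$ with a single linear map.
\end{proposition}
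Proof: Regard two words $u,v\in\M^k$ as a pattern with two pieces on $[0,k-1]$. Its number of conflicts is
\[
kp-n-\sum_I\max\{p|I|-n,0\},
\]
where $I$ runs over the maximal intervals on which $u$ and $v$ agree. Suppose that all these intervals have $|I|\le k/2$. If the sum has at most one nonzero term, it is at most $kp/2-n\le kp-2n$. If it has two or more, it is also at most $kp-2n$, because the intervals are disjoint. So there are at least $n$ conflicts. By Lemma~\ref{lem:pattern}, a generic system is regular and has the property that $E_u\cap E_v\ne\{0\}$ only if $u$ and $v$ agree on an interval of length greater than $k/2$. Any such interval contains $\mu$.

Now let $S$ be as in the statement. Its words all agree at $\mu$. Let $I=[\alpha+1,\beta-1]$ be the maximal interval containing $\mu$ on which they all agree. We claim that $I$ is a maximal interval of agreement of some pair of words in $S$. This is clear if $\alpha=-1$ or $\beta=k$. Otherwise choose $u,v\in S$ with $u_\alpha\ne v_\alpha$. If $u_\beta\ne v_\beta$, we are done. If not, choose $w\in S$ with $w_\beta\ne u_\beta=v_\beta$, and pair it with whichever of $u,v$ differs from it at $\alpha$.

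It follows that $|I|>k/2\ge n/p$. The common word on $I$ thus has an injective observability matrix. A left inverse, applied to the outputs on $I$, gives the state at time $\alpha+1$, and the common modes carry it to time $\mu$. This linear map is the same for all $u\in S$. Taking $S=\{u:Y\in E_u\}$ shows that $\pi(Y)$ is well defined for $Y\neq0$, and we set $\pi(0)=0$. $\Box$

\subsection{From discontinuous functions to polynomials}
Proposition~\ref{prop:chain} suggests a Lyapunov function: take a contracting norm of the state, and divide it by a constant for each ambiguous window that could have preceded the present one. This function drops on certain subspaces. We describe such functions as follows.

\begin{definition}
A layered function is given by finitely many pairs $(L_a,Z_a)$, where $L_a$ is a matrix with $kp$ columns and $Z_a\supset\ker L_a$ is a finite union of subspaces of $\R^{kp}$. Its value is
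\[
W(Y)=\max\{\|L_aY\|:Y\notin Z_a\},\qquad\max\emptyset=0 .
\]
\end{definition}

The condition $Z_a\supset\ker L_a$ costs nothing, since adding $\ker L_a$ to $Z_a$ does not change $W$. Let $q_a(Y)$ be the product of the squared distances from $Y$ to the subspaces that make up $Z_a$. It is an SOS form with zero set $Z_a$. For $Y\ne0$ put $\hat q_a(Y)=q_a(Y/\|Y\|)\in[0,1]$, and for integers $e,m\ge1$ put
\[
R_{W,e,m}(Y)=\sum_a\hat q_a(Y)^e\,\|L_aY\|^{2m}.
\]
If $D$ is an integer with $2D\ge e\max_a\deg q_a$, then $\|Y\|^{2D}R_{W,e,m}(Y)$ is an SOS form of degree $2(D+m)$.

The functions $R_{W,e,m}^{1/(2m)}$ converge to $W$ pointwise, but not uniformly. The next lemma shows that inequalities survive all the same, provided that the exponent $e$ may grow.

\begin{lemma}\label{lem:layer}
Let $\Sigma$ be regular and $0<r<r'$. Let $W,W'$ be layered functions with $W'(Y')\le rW(Y)$ for all nonzero transitions. For every $e$ there are $e'$ and $K$ such that, for all $m\ge1$ and all nonzero transitions,
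\[
R_{W',e',m}(Y')\le K\,(r')^{2m}R_{W,e,m}(Y).
\]
\end{lemma}
Proof: We use the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $\varphi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|^{e'}\le K|\varphi|$ for some integer $e'\ge1$ and some $K$.

By homogeneity it suffices to consider the set $\mathcal T$ of transitions with $\|Y\|=1$. It is compact and semialgebraic, and $Y'\neq0$ on it. Fix a pair $(L',Z')$ of $W'$, with form $q'$. For each set $S$ of indices of $W$, let
\[
F_S=\{(Y,Y')\in\mathcal T:\ r'\|L_aY\|\le\|L'Y'\|\text{ for all }a\notin S\},\qquad
\varphi_S=\sum_{a\in S}\hat q_a(Y)^e .
\]
Suppose that $\varphi_S=0$ at a point of $F_S$. Then only indices outside $S$ contribute to $W(Y)$, so
\[
W'(Y')\le rW(Y)\le(r/r')\|L'Y'\| .
\]
This forces $Y'\in Z'$, since otherwise $W'(Y')\ge\|L'Y'\|>0$. Hence $\hat q'(Y')^{e'}\le K\varphi_S$ on $F_S$. As $\hat q'\le1$, one choice of $e'$ and $K$ serves all $S$ and all pairs of $W'$.

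Given a point of $\mathcal T$, take $S=\{a:r'\|L_aY\|>\|L'Y'\|\}$. The point lies in $F_S$, so
\[
\hat q'(Y')^{e'}\|L'Y'\|^{2m}\le K\sum_{a\in S}\hat q_a(Y)^e\|L'Y'\|^{2m}\le K(r')^{2m}R_{W,e,m}(Y).
\]
Sum over the pairs of $W'$ and enlarge $K$. $\Box$

\subsection{Main results: Converse theorems and their sharpness}

\begin{theorem}[Exactness]\label{th:exact}
Let $kp>n$. For almost every $\Sigma$, every $\gamma>\rho(\Sigma)$ and all sufficiently large $d$, some member of $\mathcal S_d$ has rate $\gamma$ at horizon $k+1$. For such $\Sigma$ and every $T>k$,
\[
\lim_{d\to\infty}\gamma_{k,T}(\Sigma,\mathcal S_d)=\gamma_{k,T}(\Sigma,\mathcal C)=\rho(\Sigma).
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. It applies to every regular system whose chains contain a bounded number of ambiguous windows. The degree that it gives depends on the system. A longer window removes this dependence.

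\begin{theorem}[Uniform degree]\label{th:uniform}
Let $kp\ge2n$. For generic $\Sigma$ and every $d\ge M^k-1$, there is a real matrix $\Pi_d$ such that $\pi(Y)^{[d]}=\Pi_dY^{[d]}$ for all $Y\in X$. Moreover, for every $T>k$,
\[
\rho(\Sigma)\le\gamma_{k,T}(\Sigma,\mathcal S_d)\le M^{1/(2d)}\rho(\Sigma).
\]
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. The first assertion says that every form of degree $d$ in the hidden state is a form of degree $d$ in the window, with coefficients that do not depend on the switching signal.

\begin{theorem}[Sharpness]\label{th:sharp}
Fix $T>k\ge1$, and assume one of the following:
\begin{itemize}
\item[(i)] $kp\le n$ and $\mathcal F=\mathcal C$;
\item[(ii)] $kp<2n$ and $\mathcal F=\mathcal P_d$ for a fixed $d$;
\item[(iii)] $p\le n$ and $\mathcal F=\mathcal N$.
\end{itemize}
For every $L>0$ there is a nonempty open set of systems on which $\rho(\Sigma)<1/2$ and $\gamma_{k,T}(\Sigma,\mathcal F)>L$.
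\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Since the sets are open, no genericity assumption removes these obstructions. In particular, for $p\le n$, generic pathwise observable systems admit no bound on $\gamma_{k,T}(\Sigma,\mathcal S_1)/\rho(\Sigma)$ in terms of $n,p,M,k,T$ alone.

\section{Technical issues}\label{sec:tech}

\subsection{Learning from sampled trajectories}
As in \cite{W}, draw $N$ independent trajectories, with initial states uniform on the unit sphere and modes independent and uniform. We take them of length $k+1$, so that each gives one transition $(Y_i,Y_i')$. The scenario program of \cite{W}, applied to the lifted windows, is
\begin{equation}\label{eq:scenario}
\gamma_N=\min\big\{\gamma\ge0:\ \exists P,\ I\preceq P\preceq\bar\lambda I,\ \ Q_P(Y_i')\le\gamma^{2d}Q_P(Y_i)\ \text{ for }1\le i\le N\big\}.
\end{equation}
For fixed $\gamma$ this is still a semidefinite feasibility problem.

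\begin{corollary}
Let $kp>n$. For almost every $\Sigma$ and every $\varepsilon>0$, if $d$ and then $\bar\lambda$ are chosen large enough, there are $K,\beta>0$ such that
\[
\mathbb P\{|\gamma_N-\rho(\Sigma)|>\varepsilon\}\le Ke^{-\beta N}\qquad\text{for all }N .
\]
\end{corollary}
Proof: Theorem~\ref{th:exact} and a rescaling of $P$ give $\gamma_N\le\rho(\Sigma)+\varepsilon$ for every sample. For the lower bound assume $\varepsilon<\rho(\Sigma)$. By Lemma~\ref{lem:sound}, each $P$ with $I\preceq P\preceq\bar\lambda I$ violates the inequality with $\gamma=\rho(\Sigma)-\varepsilon$ for some word and some unit initial state. The violation persists when $P$ and the state vary in small neighborhoods. By compactness in $P$, there are finitely many sets of experiments, each of positive probability, such that $\gamma_N\ge\rho(\Sigma)-\varepsilon$ once the sample meets them all. A union bound completes the proof. $\Box$

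The constants here depend on the system and are not explicit. What the corollary adds to \cite{W} is that the target is the JSR itself, while the trajectory length stays at $\lfloor n/p\rfloor+2$ for every $\varepsilon$.

\subsection{A common output matrix}\label{sec:common}
Systems with $C_1=\dots=C_M$ form a null set, so the theorems above do not cover them. Theorem~\ref{th:exact} also holds for almost every system within this subclass, by the modification given at the end of Appendix~\ref{app:pattern}. We do not claim sharpness there: when $p=n$, a common invertible output matrix reveals the state with $k=1$.

\section{Examples}\label{sec:ex}

\subsection{Comparison of the templates}
Let $n=p=1$, $M=2$, $A_1=\frac12$, $A_2=-\frac12$, $C_1=1$ and $C_2=\eta=\frac1{24}$, so that $\rho=\frac12$. Take $T=k+1$. For $k=1$ every candidate is a multiple of $|y|$, and its best rate is $1/(2\eta)=12$.

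For $k=2$, the word $(i,j)$ produces the window $x_1z_{ij}$, where
\[
z_{11}=(2,1),\quad z_{12}=(2,\eta),\quad z_{21}=(-2\eta,1),\quad z_{22}=(-2\eta,\eta).
\]
A candidate has rate $\gamma$ exactly when $V(z_{jl})\le2\gamma V(z_{ij})$ for all $i,j,l$. Since $z_{22}=\frac{\eta}{1+\eta}\big(2z_{21}-(1-\eta)z_{11}\big)$, a norm with rate $\gamma$ satisfies
\[
V(z_{22})\le\eta\big(2V(z_{21})+V(z_{11})\big)\le\eta(4\gamma+4\gamma^2)V(z_{22}).
\]
Thus $\gamma\ge2$, and no norm proves stability at this window and horizon. On the other hand, the four vectors are pairwise non-parallel, so some cubic form $g$ equals $1$ at all of them. Then $g(y_0,y_1)=x_1^3$ for every switching signal, as in Theorem~\ref{th:uniform} with $d=M^k-1=3$. The sextic forms $g^2+\delta\|Y\|^6$ certify rates that tend to $\frac12$ as $\delta\to0$.

\subsection{An exceptional system}
Let $n=p=1$, $M=2$, $A_1=A_2=a>0$, $C_1=1$ and $C_2=2$. This system is regular. If $m\ge k$ is a multiple of $T-k$, the word $1^m2^k$ gives $Y_m=2a^mY_0$. Hence $\gamma_{k,T}(\Sigma,\mathcal C)\ge2^{1/m}a>\rho(\Sigma)$ for all $k$ and $T$. So ``almost every'' in Theorem~\ref{th:exact} cannot be replaced by ``every pathwise observable''.

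\section{Conclusions}
We have determined the window lengths at which output-based Lyapunov functions admit converse theorems. More than $n$ scalar measurements make sums of squares asymptotically exact for almost every system, and $2n$ measurements give, generically, a degree bound that does not depend on the system. Neither number can be lowered, and for $p\le n$ no fixed window and horizon give a uniform guarantee for norms. Our degree bound $M^k-1$ is exponential in the window length, and we do not know whether this is necessary. Explicit sample bounds for \eqref{eq:scenario} and the effect of measurement noise also remain open.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A\arabic{section}}

We use the following consequence of Rolle's theorem.
\begin{itemize}
\item[(E)] If $\lambda_1,\dots,\lambda_m$ are distinct positive numbers and $a\in\R^m\setminus\{0\}$, then $\sum_ia_i\lambda_i^\tau$ vanishes for at most $m-1$ real values of $\tau$.
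\end{itemize}
Throughout, $c=(1,\dots,1)\in\R^{1\times n}$.

\section{Proof of Lemma~\ref{lem:pattern}}\label{app:pattern}
The realizations of a pattern, parametrized by the initial states of the pieces, form the kernel of a matrix whose entries are polynomials in $\Sigma$. Regularity is likewise a finite list of full-rank conditions. For each assertion it is therefore enough to find one system that satisfies it.

\emph{Step 1: a single-output system.} Let $A=\operatorname{diag}(1,\dots,n)$. By (E), any $n$ of the rows $cA^\tau$, $\tau\in\mathbb Z$, are linearly independent. Let $\sum_{q=0}^nf_qz^q$, with $f_n=1$, be the characteristic polynomial of $A$, and set
\[
g_j=\sum_{q=j+1}^nf_q\,cA^{q-j-1},\qquad 0\le j\le n .
\]
Then $g_n=0$. The rows $g_0,\dots,g_{n-1}$ are independent, because $g_j$ is $cA^{n-j-1}$ plus a combination of rows with lower powers. Hence there are a row $h$ and a matrix $B$ with
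\begin{equation}\label{eq:hB}
f_jh+g_jB=(M+1)^j\,cA^{-j},\qquad0\le j\le n .
\end{equation}
Indeed, the equation for $j=n$ gives $h$, and the others then give $B$. Consider the system with modes $s_\tau\in\{0,\dots,M\}$ defined by
\[
\xi_{\tau+1}=(A+\epsilon s_\tau B)\xi_\tau,\qquad\zeta_\tau=(c+\epsilon s_\tau h)\xi_\tau .
\]
Variation of constants gives $\xi_{\tau+q}=A^q\xi_\tau+\epsilon\sum_{j<q}s_{\tau+j}A^{q-j-1}B\xi_{\tau+j}$. Together with the Cayley--Hamilton theorem and \eqref{eq:hB}, this yields the exact identity
\begin{equation}\label{eq:id}
\sum_{q=0}^nf_q\zeta_{\tau+q}=\epsilon\sum_{j=0}^n(M+1)^js_{\tau+j}\,cA^{-j}\xi_{\tau+j}.
\end{equation}

\emph{Step 2: grouping $p$ steps.} Define $\Sigma_\epsilon$ by $A_i=(A+\epsilon iB)^p$, and let $C_i$ have the rows $(c+\epsilon ih)(A+\epsilon iB)^r$, $0\le r<p$. A trajectory of $\Sigma_\epsilon$ is a trajectory of the system of Step 1, with
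\[
s_\tau=\sigma_{\lfloor\tau/p\rfloor},\qquad x_t=\xi_{pt},\qquad y_t=(\zeta_{pt},\dots,\zeta_{pt+p-1}).
\]
For $\epsilon=0$ the rows of $O(w)$ are $cA^\tau$, $0\le\tau<p|w|$. This system is regular, which proves (i).

\emph{Step 3: conflicts.} Fix a pattern with at least $n$ conflicts, and suppose that it has a nonzero realization for every $\Sigma_\epsilon$ with $\epsilon\ne0$. Normalize the vector of initial states and let $\epsilon\to0$ along a sequence on which it converges. The limit is a nonzero realization for $\epsilon=0$, so on the piece $a$ it has the form $\xi^a_\tau=A^\tau z_a$. Consecutive pieces share at least $n$ scalar outputs $cA^\tau z_a$. Hence all the $z_a$ equal one vector $z\neq0$.

Let $\tau$ be a conflict between the pieces $a$ and $b$. The left side of \eqref{eq:id} is the same for both. Subtract the two identities, divide by $\epsilon$ and pass to the limit:
\[
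\Big(\sum_{j=0}^n(M+1)^j\big(s^a_{\tau+j}-s^b_{\tau+j}\big)\Big)\,cA^\tau z=0 .
\]
The first factor is nonzero, by uniqueness of expansions in base $M+1$. So $cA^\tau z=0$ for $n$ distinct values of $\tau$, and $z=0$. This contradiction proves (ii). $\Box$

\medskip\noindent\emph{Modification for Section~\ref{sec:common}.} With a common output matrix, $O(u)$ does not depend on the last letter of $u$, so we identify words in $\M^k$ that differ only there. Replace the equation for $j=n$ in \eqref{eq:hB} by $h=0$. The right side of \eqref{eq:id} then stops at $j=n-1$. In Step 2, encode the mode $i$ by the $p$ scalar modes $(0,\dots,0,i)$. This gives $A_i=(A+\epsilon iB)A^{p-1}$ and a common output matrix with rows $cA^r$. Call $\tau$ a conflict if two pieces contain the scalar times $\tau,\dots,\tau+n$ and their scalar modes differ at one of $\tau,\dots,\tau+n-1$. Step 3 is unchanged. The two words of an ambiguous $Y_t$ differ at a scalar time in $[pt,p(t+k)-2]$, so they still give a conflict with $t\le\lfloor\tau/p\rfloor<t+k$. Proposition~\ref{prop:chain} follows, and Appendix~\ref{app:exact} applies with the same identification of words.

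\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}
Let $\Sigma$ and $J$ be as in Proposition~\ref{prop:chain}. Choose $r,r'$ and $\theta>1$ with $\rho(\Sigma)<r<r'<\theta r'<\gamma$. By \cite{RS}, for every number above $\rho(\Sigma)$ there is a norm in which all the $A_i$ have operator norm at most that number. Approximating its unit ball by a polytope, we obtain a norm $\|x\|_*=\max_{h\in\mathcal H}|hx|$, with $\mathcal H$ a finite set of nonzero rows, such that $\|A_ix\|_*\le r\|x\|_*$. After rescaling it, regularity gives $G\ge1$ with
\[
\|O(u)x\|\le\|x\|_*\le G\|O(u)x\|\qquad\text{for all }u\in\M^k,\ x\in\R^n .
\]
All transitions below are nonzero.

\emph{Step 1: discontinuous functions.} For $Y\in X\setminus\{0\}$, let $\chi(Y)=1$ if $Y$ is ambiguous and $\chi(Y)=0$ otherwise. Put $\phi(Y)=\|Y\|$ in the first case. In the second case there is a unique pair $(u,x)$ with $Y=O(u)x$, and we put $\phi(Y)=\|x\|_*$. In both cases, every representation $Y=O(u)x$ satisfies
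\[
\|Y\|\le\phi(Y)\le\|x\|_*\le G^{\chi(Y)}\phi(Y).
\]
For a transition \eqref{eq:trans} we have $\phi(Y')\le\|A_{w_0}x\|_*\le r\|x\|_*$. Therefore
\begin{equation}\label{eq:phi}
\phi(Y')\le rG^{\chi(Y)}\phi(Y),\qquad\|Y'\|\le\phi(Y')\le rG\|Y\| .
\end{equation}
Let $j_t(Y)$ be the maximum of $\chi(Y_0)+\dots+\chi(Y_{l-1})$ over all chains $Y_0,\dots,Y_l=Y$ with $0\le l\le t$. Then $j_0=0$ and $0\le j_t\le J$. Appending $Y'$ to a chain shows that $j_{t+1}(Y')\ge j_t(Y)+\chi(Y)$. By \eqref{eq:phi}, the functions $W_t=G^{-j_t}\phi$ satisfy
\begin{equation}\label{eq:W}
W_{t+1}(Y')\le rW_t(Y)\qquad\text{for all transitions and all }t\ge0 .
\end{equation}

\emph{Step 2: these functions are layered.} For $0\le j\le J$, let
\[
Z_{t,j}=\{0\}\cup\{Y\in X\setminus\{0\}:j_t(Y)>j\}.
\]
This is a finite union of subspaces. To see this, fix $l\le t$, the words of the $l$ transitions, $j+1$ indices below $l$, and a pair of distinct words explaining the window at each of these indices. The sequences $(Y_0,\dots,Y_l)$ that fit these data form a subspace. By regularity, such a sequence is a chain whenever $Y_l\ne0$. So $Z_{t,j}$ is the union of $\{0\}$ and the projections of these finitely many subspaces on the last window. Note that $Z_{t,J}=\{0\}$.

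Let $O(u)^+$ be a left inverse of $O(u)$. Consider the pairs
\[
\big(G^{-j}I,\ Z_{t,j}\big),\qquad
\Big(G^{-j}h\,O(u)^+,\ Z_{t,j}\cup\bigcup_{v\ne u}E_v\Big),
\]
for $0\le j\le J$, $u\in\M^k$ and $h\in\mathcal H$, with the kernel of each matrix added to its set. At $Y\in X\setminus\{0\}$, only indices $j\ge j_t(Y)$ contribute. Pairs of the second kind contribute only if $Y$ is unambiguous and $u$ is its word. The maximum is thus $G^{-j_t(Y)}\phi(Y)$. So these pairs extend $W_t$ to a layered function.

\emph{Step 3: a single polynomial.} Choose $s\ge1$ with $\theta^{s+1}\ge G^{J+1}$. Start from $e_0=1$ and apply Lemma~\ref{lem:layer} to \eqref{eq:W} for $t=0,\dots,s-1$. We obtain exponents $e_1,\dots,e_s$ and a constant $K$, all independent of $m$, such that $R_t=R_{W_t,e_t,m}$ satisfies
\begin{equation}\label{eq:R1}
R_{t+1}(Y')\le K(r')^{2m}R_t(Y),\qquad0\le t<s .
\end{equation}
It remains to bound $R_0(Y')$ without raising $e_0$. The pair $(G^{-J}I,\{0\})$ gives $R_s(Y)\ge(G^{-J}\|Y\|)^{2m}$ for all $Y\ne0$. Enlarge $K$ so that it is at least the number of pairs of $W_0$. Then $R_0(Y')\le KW_0(Y')^{2m}=K\phi(Y')^{2m}$, and \eqref{eq:phi} gives
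\begin{equation}\label{eq:R2}
R_0(Y')\le K(rG\|Y\|)^{2m}\le K(r'\theta^{s+1})^{2m}R_s(Y).
\end{equation}
Fix $D$, independent of $m$, so large that each $\|Y\|^{2D}R_t(Y)$ is an SOS form, and set
\[
Q(Y)=\|Y\|^{2D}\sum_{t=0}^s\theta^{2mt}R_t(Y).
\]
This is a positive definite SOS form of degree $2d$, with $d=D+m$. Multiply \eqref{eq:R1} by $\theta^{2m(t+1)}$, sum over $t$, add \eqref{eq:R2}, and use $\|Y'\|\le rG\|Y\|$. The result is
\[
Q(Y')\le K(rG)^{2D}(\theta r')^{2m}Q(Y).
\]
Since $\theta r'<\gamma$, the factor is at most $\frac12\gamma^{2d}$ for all large $m$. For small $\delta>0$, the form $Q+\delta\|Y\|^{2d}$ then still gives the rate $\gamma$, and it has a positive definite Gram matrix. This proves the first assertion. The second follows from Lemma~\ref{lem:sound}. $\Box$

\section{Proof of Theorem~\ref{th:uniform}}\label{app:uniform}
We use a theorem of Derksen and Sidman \cite[Theorem 2.1]{DS}: the ideal of a union $\mathbb X$ of $m$ linear subspaces of a complex projective space is $m$-regular. In particular, its ideal sheaf satisfies $H^1(\mathcal I_{\mathbb X}(d))=0$ for $d\ge m-1$. For such $d$, every global section of $\mathcal O_{\mathbb X}(d)$ is therefore the restriction of a form of degree $d$.

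Let $\Sigma$ be as in Proposition~\ref{prop:decode}. Let $\mathbb X\subset\mathbb P^{kp-1}(\mathbb C)$ be the reduced union of the at most $M^k$ complexified subspaces $E_u$. For $z\in\mathbb X$, let $S$ be the set of words whose subspaces contain $z$. These subspaces are defined over $\R$, so their real intersection is nonzero as well. By Proposition~\ref{prop:decode}, $\pi$ is given on all of them by one linear map. Thus $\pi$ extends consistently to the complexified subspaces. It is linear on the Zariski neighborhood of $z$ obtained by removing the subspaces indexed outside $S$.

Consequently, for every real form $g$ of degree $d$ on $\R^n$, the function $g\circ\pi$ is locally a form of degree $d$. As $\mathbb X$ is reduced, it is a global section of $\mathcal O_{\mathbb X}(d)$. For $d\ge M^k-1$ it is the restriction of a complex form. Taking real parts of the coefficients gives a real form that equals $g\circ\pi$ on $X$. Applying this to the entries of $x^{[d]}$ gives $\Pi_d$.

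Now let $\gamma>M^{1/(2d)}\rho(\Sigma)$. Following \cite[Section 4]{PJ}, define
\[
q(x)=\sum_{m\ge0}\gamma^{-2dm}\sum_{w\in\M^m}\|A_wx\|^{2d}=(x^{[d]})^\top P_0\,x^{[d]},\qquad P_0\succeq I .
\]
The series converges by the choice of $\gamma$, and $\sum_iq(A_ix)=\gamma^{2d}(q(x)-\|x\|^{2d})$. For a transition \eqref{eq:trans} we have $\pi(Y')=A_{w_\mu}\pi(Y)$. Since the $A_i$ are invertible, there is also $\kappa>0$ with $\|Y'\|\le\kappa\|\pi(Y)\|$ for all transitions. Put $\delta=(\gamma/\kappa)^{2d}$ and $P=\Pi_d^\top P_0\Pi_d+\delta I\succ0$. Then
\[
Q_P(Y')=q\big(A_{w_\mu}\pi(Y)\big)+\delta\|Y'\|^{2d}\le\gamma^{2d}q(\pi(Y))\le\gamma^{2d}Q_P(Y).
\]
This proves the upper bound, and Lemma~\ref{lem:sound} gives the lower bound. $\Box$

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}
Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ contain the first $n$ primes. Let $U=I+c^\top c$, which is invertible and has no zero entry. Define a system $\Sigma^0$ by
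\[
A_1=\alpha\Lambda^p,\qquad A_i=\alpha U\Lambda U^{-1}\ \text{ and }\ C_i=0\quad(i\ge2),
\]
and let $C_1$ have the rows $c\Lambda^r$, $0\le r<p$. Choose $\alpha>0$ so small that all $\|A_i\|<1/2$. Then $\rho<1/2$ near $\Sigma^0$. By (E), $O(1^k)$ has rank $\min\{kp,n\}$ and $C_1$ has rank $\min\{p,n\}$, while $O(2^k)=0$.

We show that $\gamma_{k,T}(\cdot,\mathcal F)>L$ on a neighborhood of $\Sigma^0$. Otherwise there are systems $\Sigma^j\to\Sigma^0$ and candidates $V_j\in\mathcal F$ with rate $\gamma=L+1$ for $\Sigma^j$. Mark the matrices of $\Sigma^j$ with the index $j$, and call a word $w$ \emph{admissible} if $T-k$ divides $k+|w|$. Iterating \eqref{eq:rate} along $uwv$ gives
\begin{equation}\label{eq:iter}
V_j\big(O_j(v)A_{j,uw}\,x\big)\le\gamma^{k+|w|}\,V_j\big(O_j(u)x\big)
\end{equation}
for all $u,v\in\M^k$, all admissible $w$ and all $x$. We pass to subsequences without further mention.

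\emph{Case (i).} Fix $n$ distinct admissible words $w=1^m$. If $O_j(2^k)x=0$, then \eqref{eq:iter} gives $O_j(1^k)A_{j,2^k1^m}\,x=0$ for each of them. At $\Sigma^0$, the first rows of these $n$ matrices are nonzero multiples of $c\Lambda^{pm}A_2^k$. They are independent by (E), and remain so for large $j$. Hence $O_j(2^k)$ is injective for large $j$. This is impossible if $kp<n$.

If $kp=n$, fix an admissible $w$ and let $F_j=O_j(1^k)A_{j,2^kw}\,O_j(2^k)^{-1}$. By \eqref{eq:iter}, $V_j(F_jY)\le\gamma^{k+|w|}V_j(Y)$ for all $Y$. So the spectral radius of $F_j$ is at most $\gamma^{k+|w|}$. But $O_j(2^k)\to0$, and $O_j(1^k)A_{j,2^kw}$ has an invertible limit. Thus $|\det F_j|\to\infty$, a contradiction.

\emph{Case (ii).} By case (i) we may assume $n<kp<2n$. The functions $q_{j,u}(x)=V_j(O_j(u)x)^{2d}$ are nonnegative forms of degree $2d$. Scale $V_j$ so that their maximum over $u$ and over unit vectors $x$ is $1$. They converge to nonnegative forms $q_u$, not all zero. By \eqref{eq:iter},
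\begin{equation}\label{eq:lim}
q_v(A_{uw}x)\le\gamma^{2d(k+|w|)}q_u(x)\qquad\text{for all admissible }w,
\end{equation}
with the matrices of $\Sigma^0$. Since $kp<2n$, there are unit vectors $(x_j,x_j')\in\R^{2n}$ with $O_j(1^k)x_j=O_j(2^k)x_j'$. Their limit $(x,x')$ satisfies $O(1^k)x=0$. So $x=0$, $\|x'\|=1$, and
\[
q_{2^k}(x')=\lim_jq_{j,2^k}(x_j')=\lim_jq_{j,1^k}(x_j)=0 .
\]
As $l\to\infty$, the line through $A_2^lx'$ tends to the line through a column of $U$. So $z=A_2^lx'$ has no zero entry for some $l\ge k$. Apply \eqref{eq:lim} at $x'$, with $u=2^k$ and $w=2^{l-k}1^m$. It gives $q_v(\Lambda^{pm}z)=0$ for all $v$ and infinitely many $m$. Writing $q_v(x)=\sum_{|\nu|=2d}a_\nu x^\nu$ with multi-indices $\nu$, we get
\[
\sum_{|\nu|=2d}a_\nu z^\nu(\lambda^\nu)^{pm}=0\qquad\text{for infinitely many }m .
\]
The numbers $\lambda^\nu$ are distinct by unique factorization, and $z^\nu\neq0$. By (E), all $a_\nu$ vanish. Thus every $q_v$ is zero, a contradiction.

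\emph{Case (iii).} Scale each norm $V_j$ to have maximum $1$ on the unit sphere. The $V_j$ are then $1$-Lipschitz, and converge uniformly on compact sets to a nonzero seminorm $V$. Pass to the limit in \eqref{eq:iter} with $u=2^k$. The right side tends to zero and $A_{uw}$ is invertible, so $V$ vanishes on every subspace $E_v$ of $\Sigma^0$. Since $C_1$ is onto, the word $v=2^t\,1\,2^{k-1-t}$ gives the subspace of all vectors supported on the block $t$. For $0\le t<k$, these subspaces span $\R^{kp}$. The zero set of a seminorm is a subspace, so $V=0$, a contradiction. $\Box$

\begin{thebibliography}{99}
\bibitem{RS} G.-C. Rota and G. Strang. A note on the joint spectral radius. \emph{Indagationes Mathematicae}, 22, 1960.
\bibitem{AS} T. Ando and M.-H. Shih. Simultaneous contractibility. \emph{SIAM Journal on Matrix Analysis and Applications}, 19, 1998.
\bibitem{PJ} P. A. Parrilo and A. Jadbabaie. Approximation of the joint spectral radius using sum of squares. \emph{Linear Algebra and its Applications}, 428, 2008.
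\bibitem{MCS} P. Mason, Y. Chitour, and M. Sigalotti. On universal classes of Lyapunov functions for linear switched systems. \emph{Automatica}, 2023.
\bibitem{KBJT} J. Kenanian, A. Balkan, R. M. Jungers, and P. Tabuada. Data driven stability analysis of black-box switched linear systems. \emph{Automatica}, 109, 2019.
\bibitem{RWJ} A. Rubbens, Z. Wang, and R. M. Jungers. Data-driven stability analysis of switched linear systems with sum of squares guarantees. In \emph{IFAC Conference on Analysis and Design of Hybrid Systems}, 2021.
\bibitem{VBJ} A. Vuille, G. O. Berger, and R. M. Jungers. Direct vs.\ indirect data-driven control: Case-study of switched systems stability. arXiv:2608.20207, 2026.
\bibitem{W} Z. Wang, R. M. Jungers, M. Petreczky, B. Chen, and L. Yu. Learning stability of partially observed switched linear systems. arXiv:2301.08046, 2023.
\bibitem{LD} J.-W. Lee and G. E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. \emph{Automatica}, 42, 2006.
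\bibitem{PORD} M. Petreczky, J.-P. Ortega, F. Rossmannek, and B. Dar\'oczy. Stability of input-output maps and their minimal realizations in state-linear, state-affine, LPV, and linear switched systems. arXiv:2607.03849, 2026.
\bibitem{VCS} R. Vidal, A. Chiuso, and S. Soatto. Observability and identifiability of jump linear systems. In \emph{IEEE Conference on Decision and Control}, 2002.
\bibitem{BE} M. Babaali and M. Egerstedt. Observability of switched linear systems. In \emph{Hybrid Systems: Computation and Control}, 2004.
\bibitem{T} F. Takens. Detecting strange attractors in turbulence. In \emph{Dynamical Systems and Turbulence}, Lecture Notes in Mathematics 898. Springer, 1981.
\bibitem{SBDH} J. Stark, D. S. Broomhead, M. E. Davies, and J. Huke. Delay embeddings for forced systems. II. Stochastic forcing. \emph{Journal of Nonlinear Science}, 13, 2003.
\bibitem{BGS} K. Bara\'nski, Y. Gutman, and A. \'Spiewak. A probabilistic Takens theorem. \emph{Nonlinearity}, 33, 2020.
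\bibitem{MR} T. Moor and J. Raisch. Supervisory control of hybrid systems within a behavioural framework. \emph{Systems \& Control Letters}, 38, 1999.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{DS} H. Derksen and J. Sidman. A sharp bound for the Castelnuovo--Mumford regularity of subspace arrangements. \emph{Advances in Mathematics}, 172, 2002. arXiv:math/0109035.
\end{thebibliography}

\end{document}
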